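# Minimax convergence of the two-tower model for every pattern of observed ratings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-tower model predicts a rating by the inner product of neural embeddings of a user and an item. Its known convergence rate is expressed through the number of ratings alone. This does not describe prediction for new users and items when many ratings share a user or an item. We determine the minimax risk for every pattern of observed ratings, up to a polylogarithmic factor in the reciprocal of the risk. The rate is an explicit function of the number of ratings that survive the deletion of a given number of users and items. It is attained by a two-tower ReLU network of bounded depth, fitted in two rounds. No assumption is made on degrees, connectivity, covariate densities or singular values. For patterns with balanced degrees, least squares attains the minimax rate up to constants, apart from one boundary case. For independent ratings this recovers the known rate without its squared logarithm.

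**Keywords:** Cold start, Empirical process, Minimax rate, Networked data, Two-tower model

## 1 INTRODUCTION

A recommender system learns from ratings indexed by a set Ω of user–item pairs. Matrix factorization (Koren et al., 2009) gives each observed user and item its own latent vector. The two-tower model (Yi et al., 2019) computes these vectors from covariates by two neural networks, so it can also score users and items that have never been observed.

Anonymous (n.d.) studied this model with β-Hölder embeddings and covariates of intrinsic dimension at most $d$. Theorem 2 of that paper bounds the squared error of penalized least squares by a multiple of

$$|\Omega|^{-2\beta/(2\beta+d)}(\log|\Omega|)^2. \tag{1}$$

The analysis builds on Nakada and Imaizumi (2020). More recently, Nagler and Langer (2026) treated compositional functions on low-dimensional sets, and Nagler (2026) removed the logarithms for ReLU networks in ordinary Hölder regression. Nakada and Cai (2026) obtained nearly minimax rates for two-tower networks under ranking and contrastive losses, with independent training rows.

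Ratings, however, share their covariates. The Yelp data in Anonymous (n.d.) contain 688,960 ratings but only 35,906 users and 15,090 businesses. Dependence of this kind has been studied in other models. Cai and Yuan (2011) found a phase transition for curves observed on a common grid. Graham et al. (2021) obtained minimax rates for dyadic regression with random effects on the complete graph. Wang et al. (2014) gave upper bounds for general networks through the fractional matching number. Chen et al. (2024) used network flows to estimate entries of additive and rank-one matrices under arbitrary sampling. None of these results gives the two-tower rate for a given Ω.

The main contribution of this paper is that rate. For the quantity $\rho(\Omega)$ defined in (3), Theorem 3 shows that the minimax risk satisfies

$$c\,\rho(\Omega)\le \mathfrak R(\Omega)\le C\rho(\Omega)\log^{14}\frac{e}{\rho(\Omega)}\qquad\text{for every }\Omega .$$

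The risk can be polynomially larger than (1), and polynomially smaller than the reciprocal of the fractional matching number. For balanced patterns, Theorem 2 gives a three-term rate with matching bounds up to constants. Its special case of independent ratings is (1) without the logarithms.

Section 1.1 fixes notation and Section 2 describes the model. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notations and definitions

We write $[v]_t$ for the coordinatewise clipping of $v$ to $[-t,t]$, which one ReLU layer computes exactly. Networks have ReLU hidden layers and an affine output layer. A number is *dyadic* if it is an integer power of two. The covering number $\mathcal N(\delta,\cdot)$ always refers to the supremum norm. For a measure $P$, we write $Pz=\int z\,dP$.

The Hölder ball $\mathcal H(\beta,[0,1]^D)$ consists of the functions whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by 1, and whose derivatives of that order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant 1. Other radii reduce to this one by rescaling the ratings.

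A family $\mathcal A$ of sets is *δ-separating* for a function class $\mathcal Z$ if each $z\in\mathcal Z$ has some $A\in\mathcal A$ with
$$\{z>2\delta\}\subset A\subset\{z>\delta\}.$$
There is such a family of size at most $\mathcal N(\delta/2,\mathcal Z)$, namely the sets $\{z'>3\delta/2\}$ with $z'$ in a $\delta/2$-net. We always use this one.

The constants $c,C>0$ depend only on the model parameters $\beta,p,\sigma,K,d_j,D_j$ introduced below, and never on Ω.

## 2 Two-tower model

Let Ω be any fixed, finite, nonempty set of user–item pairs, viewed as a bipartite graph. The user covariates $x_u\in[0,1]^{D_1}$ have law μ, and the item covariates $y_i\in[0,1]^{D_2}$ have law ν. We observe the covariates of the users and items in Ω, together with

$$k_{ui}=R^*(x_u,y_i)+\epsilon_{ui},\qquad R^*(x,y)=\langle f^*(x),g^*(y)\rangle,\qquad (u,i)\in\Omega. \tag{2}$$

All the $x_u$, $y_i$ and $\epsilon_{ui}$ are independent, and $\mathbb Ee^{t\epsilon_{ui}}\le e^{\sigma^2t^2/2}$ for all $t$, with $\sigma>0$. The $p$ coordinates of $f^*$ and of $g^*$ lie in the Hölder balls.

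Fix $K\ge1$ and $0<d_j\le D_j$. A set $S\subset[0,1]^{D_j}$ is *admissible* if $\mathcal N(h,S)\le Kh^{-d_j}$ for $0<h\le1$. The supports of μ and ν are unknown and admissible. This quantitative form of the Minkowski assumption holds for some $K$ whenever $d_j$ exceeds the upper Minkowski dimension, and also for compact smooth manifolds of dimension $d_j$. By symmetry we assume $d:=d_1\ge d_2$.

Let $\|\cdot\|$ be the norm of $L^2(\mu\times\nu)$, which measures the error for a new user and a new item. Define
$$\mathfrak R(\Omega)=\inf_{\hat R}\sup\mathbb E\|\hat R-R^*\|^2,$$
where the supremum is over all $\mu,\nu,f^*,g^*$ and noise laws as above.

For integers $n,m\ge1$, let
$$N_\Omega(n,m)=\min_{|S|<n,\ |T|<m}|\Omega\cap(S^c\times T^c)|$$
be the fewest ratings left after deleting fewer than $n$ users and fewer than $m$ items. With $a$ ranging over positive integers and $1/0=\infty$, put

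$$\rho(\Omega)=\sup_{n,m\ge1}\max\left\{\max_{a\le n}\min\Big(\frac{a^{1-2\beta/d_1}}{nm},\frac a{N_\Omega(n,m)}\Big),\ \max_{a\le m}\min\Big(\frac{a^{1-2\beta/d_2}}{nm},\frac a{N_\Omega(n,m)}\Big)\right\}. \tag{3}$$

The first term is the cost of learning how $a$ user types, each of frequency about $1/n$, rate one item type of frequency about $1/m$. Taking $m=1$ and $a=n=\lceil|\Omega|^{d/(2\beta+d)}\rceil$ gives the lower bound in

$$c|\Omega|^{-2\beta/(2\beta+d)}\le\rho(\Omega)\le1. \tag{4}$$

For $G\subset\Omega$, $P_G$ denotes the average over the observations indexed by $G$.

## 3 Statistical guarantees

### 3.1 Approximation error

A tower may need more parameters than there are users, so a parameter count does not control generalization to new users. We use networks whose entropy is that of the Hölder ball at every scale.

**Theorem 1.** *For each integer $J\ge0$ there is a finite class $\mathcal F_J$ of networks $[0,1]^{D_1}\to[-1,1]^p$, of depth at most $C$ and with at most $C2^{Jd_1/\beta}$ nonzero parameters, such that:*

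1. *for every admissible $S$ and every $f^*$, some $f\in\mathcal F_J$ satisfies $\sup_S\|f-f^*\|_\infty\le2^{-J}$;*
2. *$\log|\mathcal F_J|\le C2^{Jd_1/\beta}$, and $\log\mathcal N(\delta,\mathcal F_J)\le C\delta^{-d_1/\beta}$ for all $\delta>0$.*

*The same holds for a class $\mathcal G_J$ of item towers, with $(D_2,d_2)$ in place of $(D_1,d_1)$.*

Hence $\mathcal R_J=\{\langle f,g\rangle:f\in\mathcal F_J,\ g\in\mathcal G_J\}$ contains a function within $2p2^{-J}$ of $R^*$ on the product of the supports. The construction combines the entropy argument of Kolmogorov and Tikhomirov (1959) with network constructions of Yarotsky (2017), Petersen and Voigtlaender (2018), and Nakada and Imaizumi (2020).

### 3.2 Strong convergence of least squares

Put $\psi_j(t)=t^{-\min(1,2\beta/d_j)}$ if $2\beta\ne d_j$, and $\psi_j(t)=t^{-1}\log(et)$ if $2\beta=d_j$. The first lemma is a norm comparison in the spirit of the optimistic rates of Srebro et al. (2010). The second applies the method of Assouad (1983).

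**Lemma 1.** *Let the random probability measure $P$ be a sum of independent random measures, each of mass at most $1/n$, where $n\ge1$. Let $\mathcal Z$ be a class of $[0,2p]$-valued functions with $\log\mathcal N(\delta,\mathcal Z)\le C\delta^{-d_j/\beta}$ for $\delta\le2p$. With probability at least $1-e^{-t}$,*
$$(\mathbb EP)z^2\le C\{Pz^2+\psi_j(n)+t/n\}\qquad\text{for all }z\in\mathcal Z.$$

**Lemma 2.** *Let $a\le n$, and let $\{v_0,\dots,v_a\}$ be an admissible set of user covariates in which $v_l$ is at distance at least $\zeta_l\in(0,1]$ from the other points. Then, for every $m$,*
$$\mathfrak R(\Omega)\ge c\sum_{l=1}^a\min\Big(\frac{\zeta_l^{2\beta}}{nm},\frac1{N_\Omega(n,m)}\Big).$$
*The same holds with users and items exchanged. Moreover, $\mathfrak R(\Omega)\ge c\rho(\Omega)$.*

Let $n_0,m_0$ be the numbers of users and items in Ω, and put $n_*=|\Omega|/\max_u\deg u$ and $m_*=|\Omega|/\max_i\deg i$.

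**Theorem 2.** *Let $J$ be the least integer with $2^J\ge|\Omega|^{\beta/(2\beta+d)}$, and let $\hat R$ minimize $P_\Omega(k-R)^2$ over $\mathcal R_J$. For every $t>0$, with probability at least $1-3e^{-t}$,*
$$\|\hat R-R^*\|^2\le C\Big\{|\Omega|^{-2\beta/(2\beta+d)}+\psi_1(n_*)+\psi_2(m_*)+\frac t{\min(n_*,m_*)}\Big\}.$$
*Conversely,*
$$\mathfrak R(\Omega)\ge c\{|\Omega|^{-2\beta/(2\beta+d)}+\psi_1(n_0)+\psi_2(m_0)\},$$
*where the logarithm in $\psi_j$ is omitted if $2\beta=d_j=D_j$. If Ω is a matching, the upper bound also holds in $L^2(\pi)$ for independent pairs $(x_u,y_i)$ with any joint law π having marginals μ and ν.*

Outside the stated boundary case, the bounds match whenever the largest degree on each side is comparable to the average degree. For a matching, the choice $t=|\Omega|^{d/(2\beta+d)}$ gives (1) without logarithms and without boundedness of the noise.

### 3.3 Strong convergence for every pattern

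When degrees are uneven, different parts of Ω are informative about different kinds of error. We select one part for each size δ and frequency θ of error.

Write $\rho=\rho(\Omega)$ and $L=\log(e/\rho)$. Choose dyadic numbers $\rho_0\in(\rho,2\rho]$ and $\Lambda\in[C_0L^2,2C_0L^2)$, and set $\tau=\Lambda^2\rho_0$. The large constant $C_0$ is chosen last; none of the entropy constants below depends on it. If $\tau>1$, the zero estimator has risk at most $p^2\le C\rho L^4$. We therefore assume $\tau=2^{-r}\le1$, so that $r\le2L$.

Let $I$ be the set of dyadic pairs $(\delta,\theta)\in(0,1]^2$ with $\delta^2\theta\ge\tau$. Then $|I|\le9L^2$. For $j\in\{1,2\}$ and $(\delta,\theta)\in I$, let $a$ be the largest dyadic number not exceeding $\delta^{-d_j/\beta}$, and put

$$n=\frac{a\Lambda}\theta,\qquad m=\frac{\Lambda\delta^2\theta}\tau,\qquad N=\frac a{\rho_0}=\frac{nm}{\delta^2}. \tag{5}$$

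These are dyadic integers with $n,m\ge\Lambda$ and $\log N\le CL$.

**Lemma 3.** *There are blocks $G^j_{\delta,\theta}\subset\Omega$ with $N/64\le|G^j_{\delta,\theta}|\le N$ and the following properties. For $j=1$, user degrees in the block are at most $N/n$ and item degrees are at most $N/m$. For $j=2$, the two bounds are exchanged. No user or item occurs both in a block with $j=1$ and in a block with $j=2$.*

We describe one round of fitting for $j=1$, writing $G=G^j_{\delta,\theta}$. For $j=2$, exchange users and items throughout. Let $\mathcal F,\mathcal G$ be fixed finite classes of continuous towers with values in $[-1,1]^p$, such that

$$\log\mathcal N(\delta,\mathcal F)+\log\mathcal N(\delta,\mathcal G)\le CL^2\delta^{-d_j/\beta},\qquad0<\delta\le1. \tag{6}$$

Let $\mathcal R$ be the class of their inner products, and let $\mathcal T_\delta$ be $\delta/2$-separating for $\mathcal R-\mathcal R$. The round returns a minimizer $\hat R=\langle\hat f,\hat g\rangle\in\mathcal R$ of

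$$Q(R)=\max_{(\delta,\theta)\in I}\ \max_{A\in\mathcal T_\delta}\Big\{\delta\,\big|P_G[(k-R)1_A]\big|-\frac{\delta^2}8P_G(A)\Big\}. \tag{7}$$

This is a multiscale version of the minimum distance criterion of Yatracos (1985). Since $\emptyset\in\mathcal T_\delta$, we have $Q\ge0$. Fix any $R^\circ=\langle f^\circ,g^\circ\rangle\in\mathcal R$.

**Lemma 4.** *For all $(\delta,\theta)\in I$, we have $P_G(|\hat R-R^\circ|>\delta)\le16Q(R^\circ)/\delta^2$. Moreover,*
$$\mathbb EQ(R^\circ)\le C(L^4\rho+L^2\|R^\circ-R^*\|^2).$$

Call $y$ *$(\delta,\theta)$-good* for a function Δ if $\mu\{x:|\Delta(x,y)|>2\delta\}\le\theta$. A block may contain too few items to show that most $y$ are good. It does show that a set of low complexity containing all good points has large measure.

**Lemma 5.** *Let $\mathcal Z$ be a fixed class of functions of $y$ with $\log\mathcal N(\sqrt\tau/2,\mathcal Z)\le CL^2$. With probability at least $1-\rho$, the following holds for all $(\delta,\theta)\in I$, $R\in\mathcal R$ and $z\in\mathcal Z$. If $z\le\delta$ at every point that is $(\delta,\theta)$-good for $R-R^\circ$, then*
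$$\nu(z>2\delta)\le\frac\tau{\delta^2\theta}+\frac{16}\theta P_G(|R-R^\circ|>\delta).$$

The next lemma converts this into an $L^2$ guarantee by adding one layer to the fitted tower. A *head* on $\mathbb R^q$ is a map
$$\phi(v)=\sum_{l=0}^rA_l\,[A_l'v]_{4q},$$
where the $q\times q$ matrices $A_l$ and $A_l'$ have entries bounded by $1$ and $2q/\sqrt\tau$, respectively. Thus $\phi(0)=0$ and $\|\phi\|_\infty\le4q^2(r+1)$.

**Lemma 6.** *Let $F,f$ be continuous functions of $x$, and $\Gamma,g$ continuous functions of $y$, all with values in $[-1,1]^q$, where $q\le2p$. Define good points with respect to $\Delta=\langle F,\Gamma\rangle-\langle f,g\rangle$. Let $\kappa\ge\tau$. Suppose that for every $(\delta,\theta)\in I$ and every $U\in[-1,1]^{q\times q}$ with $\|U\Gamma\|_\infty\le\delta$ at all $(\delta,\theta)$-good points,*
$$\nu\{y:\|U\Gamma(y)\|_\infty>2\delta\}\le\kappa/(\delta^2\theta).$$
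*Then some head satisfies $\|\langle F-\phi\circ f,\Gamma\rangle\|^2\le CL^4\kappa$.*

The proof uses bases of maximal volume, as in Goreinov and Tyrtyshnikov (2001) and Awerbuch and Kleinberg (2004). It combines estimates of increasing reliability in a way related to the method of Lepski (1990).

Let Φ be the set of heads on $\mathbb R^p$ whose matrix entries are multiples of τ, so that $\log|\Phi|\le CL^2$. Put $B=4p^2(r+1)$, and let $J$ be the least integer with $4^{-J}\le\rho$. The estimator is defined as follows.

1. Minimize (7) with $j=1$ over $\mathcal F_J$ and $\mathcal G_J$. Keep only the user tower $\tilde f$.
2. Divide the ratings by $B$. Minimize (7) with $j=2$ over $\{\phi\circ\tilde f/B:\phi\in\Phi\}$ and $\mathcal G_J$. Let $\hat R_\Omega$ be $B$ times the minimizer.

If $\tau>1$, set $\hat R_\Omega=0$. The estimator does not use μ, ν or their supports.

**Theorem 3.** *For every Ω,*
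$$c\,\rho(\Omega)\le\mathfrak R(\Omega)\le\sup\mathbb E\|\hat R_\Omega-R^*\|^2\le C\rho(\Omega)\log^{14}\frac e{\rho(\Omega)}.$$
*The estimator $\hat R_\Omega$ is a two-tower ReLU network with embedding dimension $p$, depth at most $C$, and at most $C|\Omega|^{d/(2\beta+d)}$ nonzero parameters.*

## 4 Examples

Take $d_1=d_2=d<\min(D_1,D_2)$ and write $s=2\beta/d$.

### 4.1 Regular patterns

Suppose there are $t$ users and $t$ items, each with $\ell$ ratings. Whatever their arrangement, Theorem 2 gives
$$\mathfrak R(\Omega)\asymp(t\ell)^{-s/(1+s)}+\psi_1(t).$$
For $s\ne1$, further ratings stop improving the rate once $\ell\asymp t^{\min(s,1/s)}$. In particular, no estimator attains (1) uniformly over the model on the complete graph.

For $s=1$ and $\ell=t$, the risk has order $t^{-1}\log t$. On the other hand, $\rho(\Omega)\le2/t$, as one sees by splitting (3) according to whether $\max(n,m)>t/2$. Some logarithmic factor in Theorem 3 is therefore necessary.

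### 4.2 Heavy users and popular items

Let Ω consist of $2t$ disjoint stars with $\ell$ edges each, $t$ centered at users and $t$ at items. If $n,m>t$, then $N_\Omega(n,m)=0$. Otherwise $N_\Omega(n,m)\ge\ell-\max(n,m)$. Every term in (3) is at most $\max(n,m)^{-\min(1,s)}$, so for all sufficiently large $\ell$,
$$\rho(\Omega)=(t+1)^{-1-\min(1,s)}.$$
The fractional matching number is $2t$, and every nonempty subgraph has $\min(n_*,m_*)\le2t$. Thus Theorem 2, applied to any subgraph, gives at best $t^{-\min(1,s)}$. Theorem 3 gains a further factor of $t$, up to logarithms.

## 5 Summary

The accuracy of the two-tower model on new users and items is determined, up to logarithms, by the deletion profile $N_\Omega$ of the observed ratings. The exponent 14 has not been optimized. The estimators minimize over structured finite classes of networks, and we make no claim about efficient computation or about ridge-penalized training. The pattern Ω is assumed not to depend on the covariates.

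## REFERENCES

Anonymous (n.d.). On strong convergence of the two-tower model for recommender system. Manuscript under double-blind review.

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296.

Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics*, 39.

Chen, Y., Xi, X., and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. Preprint.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280.

Graham, B. S., Niu, F., and Powell, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

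Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.

Koren, Y., Bell, R., and Volinsky, C. (2009). Matrix factorization techniques for recommender systems. *Computer*, 42.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Nakada, R. and Cai, T. (2026). Shared representation learning for contrastive and ranking objectives: population targets and minimax-optimal transfer. arXiv:2612.25860.

Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR*, 21.

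Petersen, P. and Voigtlaender, F. (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*.

Wang, Y., Ramon, J., and Guo, Z.-C. (2014). Learning from networked examples. arXiv:1405.2600.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.

Yi, X., et al. (2019). Sampling-bias-corrected neural modeling for large corpus item recommendations. *RecSys*.

## APPENDIX: PROOFS

Let $Z$ be a sum of independent variables with values in $[0,b]$. Markov's inequality, with $e^{-v}\le1-v/2$ and $e^v\le1+2v$ on $[0,1]$, gives

$$\Pr(\mathbb EZ>2Z+2bt)\le e^{-t},\qquad\Pr(Z>2\mathbb EZ+bt)\le e^{-t}. \tag{8}$$

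In particular,

$$\Pr(Z<\mathbb EZ/4)\le\exp\{-\mathbb EZ/(4b)\}. \tag{9}$$

### Proof of Theorem 1

Write $(D,d)$ for the dimensions of the side in question. We first treat one coordinate $f$, at a dyadic resolution $h\le1$.

*Counting.* Given $(S,f)$, form the tree of closed dyadic cubes of sides $h'\in\{1,1/2,\dots,h\}$ that meet $S$. It has at most $Ch^{-d}$ nodes. Label each cube by the derivatives $\partial^\alpha f$, $|\alpha|<\beta$, at its lowest corner, rounded to multiples of $(h')^{\beta-|\alpha|}$.

The root has at most $C$ possible labels. By Taylor's theorem, so does a child once its parent's label is given. A breadth-first encoding therefore uses at most $C$ bits per node, and at most $\exp(Ch^{-d})$ labeled trees occur. Two functions with the same labeled tree differ by at most $Ch^\beta$ on the union $S_h\supset S$ of the leaves. It suffices to approximate one representative $f$ of each tree on $S_h$.

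*Realization.* Let $V$ be the set of vertices of the leaves. For $v\in V$, write the Taylor polynomial of $f$ at $v$ as $\sum_\alpha b_{v,\alpha}x^\alpha$, where $|b_{v,\alpha}|\le C$. The function
$$\sum_{v\in V}\Big(\sum_\alpha b_{v,\alpha}x^\alpha\Big)\prod_{l=1}^D(1-|x_l-v_l|/h)_+$$
is within $Ch^\beta$ of $f$ on $S_h$, because the products form a partition of unity there.

Split $V$ into $4^D$ classes according to $v/h$ modulo 4. Within a class, at most one of the functions $\chi_v(x)=\min\{1,(2-\|x-v\|_\infty/h)_+\}$ is nonzero at any $x$. The contribution of the class is therefore exactly $(\sum_\alpha b_\alpha(x)x^\alpha)\prod_lt_l(x)$, where, summing over the class,
$$b_\alpha=\sum_vb_{v,\alpha}\chi_v,\qquad t_l(x)=\sum_v\min\{\chi_v(x),(1-|x_l-v_l|/h)_+\}.$$
These are bounded functions, computed exactly by networks of bounded depth with $Ch^{-d}$ parameters.

A bounded number of multiplications remains. By polarization and rescaling, it is enough to approximate $w(t)=t(1-t)$ on $[0,1]$. Let $w_M$ interpolate $w$ linearly at the multiples of $1/M$. Let $z_M$ be the continuous zigzag that maps each of these $M$ intervals linearly onto $[0,1]$. Then $w=w_M+M^{-2}w\circ z_M$. Take $M=\lceil h^{-d}\rceil+1$, iterate this identity $\lceil\beta/(2d)\rceil$ times, and drop the remainder. The error is at most $h^\beta$, the depth is bounded, and there are at most $Ch^{-d}$ parameters.

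*Combining scales.* Treating all $p$ coordinates with $h\asymp2^{-l/\beta}$ gives network classes $\mathcal D_l$ of accuracy $2^{-l}$, with $\log|\mathcal D_l|\le C2^{ld/\beta}$. We may take $\mathcal D_0=\{0\}$. Define
$$\mathcal F_J=\Big\{\Big[\sum_{l=1}^J[f_l-f_{l-1}]_{3\cdot2^{-l}}\Big]_1:f_l\in\mathcal D_l\Big\}.$$
If each $f_l$ is within $2^{-l}$ of $f^*$ on $S$, the inner clippings are inactive there and the sum telescopes. The outer clipping cannot increase the error. This proves part 1.

The size and cardinality bounds are geometric sums. Every member of $\mathcal F_J$ is within $3\cdot2^{-l}$ of a member of $\mathcal F_l$ on the whole cube, for each $l\le J$. Together with the cardinality bound, this proves part 2. ∎

### Proof of Lemma 1

For dyadic $\delta\le2p$, let $\mathcal A_\delta$ be δ-separating for $\mathcal Z$. Apply (8) to each $A\in\mathcal A_\delta$ with deviation parameter $t+\log|\mathcal A_\delta|+\log(4p/\delta)$. With probability at least $1-e^{-t}$, for all δ and $z$,
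$$(\mathbb EP)(z>2\delta)\le2P(z>\delta)+C\min(1,\delta^{-d_j/\beta}/n)+2t/n.$$
Multiply by $\delta^2$ and sum over δ. The claim follows from
$$z^2\le16\sum_\delta\delta^21\{z>2\delta\},\qquad\sum_\delta\delta^21\{z>\delta\}\le\tfrac43z^2,$$
and $\sum_\delta\delta^2\min(1,\delta^{-d_j/\beta}/n)\le C\psi_j(n)$. ∎

### Proof of Lemma 2

*Admissible grids.* On a side with dimensions $(D,d)$, take $a+1$ points of a grid with spacing $h_a=c_1a^{-1/d}$, inside a cube of side $\ell_a=2a^{1/D}h_a\le2c_1$. Their covering number at radius $h$ is at most

$$\begin{cases}2a=2c_1^dh_a^{-d},&h<h_a,\\ (2\ell_a/h)^D=4^Dc_1^dh^{-d}(h_a/h)^{D-d},&h_a\le h<\ell_a,\\ 1,&h\ge\ell_a.\end{cases} \tag{10}$$

For small $c_1$ the set is admissible. Thus the first assertion of the lemma, used on both sides, implies $\mathfrak R(\Omega)\ge c\rho(\Omega)$.

*The first assertion.* Let μ give mass $1/(8n)$ to each of $v_1,\dots,v_a$ and the rest to $v_0$. Take an admissible two-point set $\{w_0,w_1\}$ as above. Let ν give mass $1/(8m)$ to $w_1$ and the rest to $w_0$. Fix $g$ in the Hölder ball with $g(w_0)=0$ and $g(w_1)=c>0$.

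Let χ be a smooth bump supported in $[-1/4,1/4]^{D_1}$ with $\chi(0)=1$. Write $N'=N_\Omega(n,m)$. For $\omega\in\{0,1\}^a$, put
$$f_\omega(x)=\sum_l\omega_lb_l\,\chi\Big(\frac{x-v_l}{\zeta_l}\Big),\qquad b_l=c_2\min\big(\zeta_l^\beta,\sqrt{nm/N'}\big).$$
The bumps have disjoint supports, so $f_\omega$ is in the Hölder ball for small $c_2\le\sigma$. Take $R^*=f_\omega g$, noise $N(0,\sigma^2)$, and ω uniform.

Changing $\omega_l$ affects only the ratings with covariates $(v_l,w_1)$. Let $S,T$ attain $N'$. With probability at least $1-1/8-1/8-1/64>1/2$, the following all hold:

- no user in $S$ has covariate $v_l$;
- no item in $T$ has covariate $w_1$;
- at most $N'/(nm)$ ratings in $S^c\times T^c$ have covariates $(v_l,w_1)$.

The last condition uses Markov's inequality. Given such covariates and the other coordinates of ω, the Kullback–Leibler divergence between the two values of $\omega_l$ is at most $1/2$. By Pinsker's inequality, every test of $\omega_l$ has overall error probability at least $1/8$.

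Given an estimator, test $\omega_l$ by rounding $\hat R(v_l,w_1)$ to the nearer of its two possible true values. An error contributes at least $cb_l^2/(nm)$ to the loss. Summing over $l$ proves the claim. ∎

### Proof of Theorem 2

*Upper bound.* Condition on all covariates. For $\Delta=R-R^*$ and $\lambda=|\Omega|/(4\sigma^2)$,
$$\mathbb E\exp\{\lambda(\pm2P_\Omega\epsilon\Delta-\tfrac12P_\Omega\Delta^2)\}\le1.$$
Take a union bound over $\mathcal R_J$, and compare the least squares criterion at $\hat R$ with that at the approximant $R^\circ$ from Theorem 1. With probability at least $1-e^{-t}$,

$$P_\Omega(\hat R-R^*)^2\le3P_\Omega(R^\circ-R^*)^2+\frac{16\sigma^2\{\log(2|\mathcal R_J|)+t\}}{|\Omega|}\le C\Big(|\Omega|^{-\frac{2\beta}{2\beta+d}}+\frac t{|\Omega|}\Big). \tag{11}$$

Put $z_R(y)=\|(R-R^*)(\cdot,y)\|_{L^2(\mu)}$. Given the items, the empirical law of the covariate pairs is a sum over users of independent measures of mass at most $1/n_*$. Since $d_1\ge d_2$, Lemma 1 applies to $\{|R-R^*|:R\in\mathcal R_J\}$ with $j=1$. With probability at least $1-e^{-t}$, for all $R$,
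$$P_\Omega z_R^2\le C\{P_\Omega(R-R^*)^2+\psi_1(n_*)+t/n_*\}.$$

For $R=\langle f,g\rangle$ we have $z_R(y)=\|\Sigma^{1/2}(g(y),-g^*(y))\|_2$, where Σ is the Gram matrix of $(f,f^*)$ in $L^2(\mu)$. So $f$ enters only through a bounded $2p\times2p$ matrix, and $\{z_R\}$ has entropy at most $C\delta^{-d_2/\beta}$. Lemma 1, applied to the items, gives with probability at least $1-e^{-t}$
$$\|R-R^*\|^2=\nu z_R^2\le C\{P_\Omega z_R^2+\psi_2(m_*)+t/m_*\}.$$
The three inequalities prove the upper bound. For a matching with joint law π, use (11) and apply Lemma 1 once, to the independent pairs.

*Lower bound.* The first term follows from (4) and Lemma 2. Taking $n=n_0+1$, $m=1$ and $a\in\{1,n\}$ in (3) gives $\psi_1(n_0)$ without its logarithm, because $N_\Omega(n,1)=0$.

Now suppose $2\beta=d_1<D_1$. Place the grids of (10), for $a=1,2,4,\dots$, along one axis, with a gap $\ell_a$ after grid $a$. The lengths $\ell_a$ decrease geometrically, so the union has diameter at most $Cc_1$. The first two cases of (10) sum to at most $Cc_1^{d_1}h^{-d_1}$. The grids in the third case lie in a box of diameter $Ch$. Hence the covering number is at most $Cc_1^{d_1}h^{-d_1}+C$, and it equals 1 for $h\ge Cc_1$. For small $c_1$ the union is admissible.

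List its points in order as $v_0,v_1,\dots$. Then we may take $\zeta_l=cl^{-1/d_1}$. Lemma 2 with $a=n=n_0+1$ and $m=1$ gives the bound $cn^{-1}\sum_{l\le n}1/l$. The item side is identical. ∎

### Proof of Lemma 3

Take $j=1$; the other case is symmetric. We have $a\le n$ and
$$a^{1-2\beta/d_1}/(nm)\ge a\delta^2/(nm)=\rho_0>\rho.$$
Definition (3) therefore forces $a/N_\Omega(n,m)\le\rho$, so $N_\Omega(n,m)\ge N$.

Join a source to each user with capacity $N/n$. Give each edge of Ω capacity 1, directed from user to item. Join each item to a sink with capacity $N/m$. Every cut has capacity
$$|S|N/n+|T|N/m+|\Omega\cap(S^c\times T^c)|$$
for some $S,T$. This is at least $N$: either $|S|\ge n$, or $|T|\ge m$, or the last term is at least $N_\Omega(n,m)$. The integral max-flow min-cut theorem gives exactly $N$ edges with the required degree bounds.

Color all users and items 1 or 2 by independent fair coins. In each block with index $j$, keep the edges whose two ends have color $j$. By (9), at least $N/8$ edges have a user of the right color, except with probability $e^{-n/8}$. Given this, at least $N/64$ edges remain, except with probability $e^{-m/64}$. The total failure probability is at most $4|I|e^{-\Lambda/64}<1$ for large $C_0$. Fix a successful coloring. ∎

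### Proof of Lemma 4

For $R,R'\in\mathcal R$, choose $A\in\mathcal T_\delta$ with $\{R-R'>\delta\}\subset A\subset\{R-R'>\delta/2\}$. Then
$$\tfrac12\delta^2P_G(A)\le\delta P_G[(R-R')1_A]\le Q(R)+Q(R')+\tfrac14\delta^2P_G(A).$$
Apply this to $\hat R$ and $R^\circ$ in both orders and use $Q(\hat R)\le Q(R^\circ)$. This proves the first claim.

Put $\xi=R^*-R^\circ$. Since $\delta|\xi|\le\delta^2/16+4\xi^2$,
$$Q(R^\circ)\le\sum_{(\delta,\theta)\in I}\Big[\max_{A\in\mathcal T_\delta}\Big\{\delta|P_G\epsilon1_A|-\frac{\delta^2}{16}P_G(A)\Big\}+4P_G\xi^2\Big].$$
For $\lambda=|G|/(8\sigma^2)$, we have $\mathbb E\exp\{\lambda(\pm\delta P_G\epsilon1_A-\delta^2P_G(A)/16)\}\le1$. Each maximum thus has expectation at most $8\sigma^2\log(2|\mathcal T_\delta|)/|G|$. By (5) and (6), this is at most $CL^2a/N\le CL^2\rho$. Finally, $\mathbb EP_G\xi^2=\|\xi\|^2$ and $|I|\le9L^2$. ∎

### Proof of Lemma 5

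Fix $(\delta,\theta)$. Let $\mathcal A$ be δ-separating for $\{|R-R^\circ|:R\in\mathcal R\}$, and let $\mathcal E$ be δ-separating for $\mathcal Z$. Then $\log|\mathcal A|\le CL^2a$ and $\log|\mathcal E|\le CL^2$.

Fix $E\in\mathcal E$ with $b:=\nu(E)\ge\tau/(\delta^2\theta)=\Lambda/m$. Call an edge $(u,i)\in G$ *marked* if $y_i\in E$.

- By (9), there are at least $b|G|/4$ marked edges, except with probability $e^{-bm/256}\le e^{-\Lambda/256}$.
- By (8) with $t=bN/n\ge bm\ge\Lambda$, every user has at most $3bN/n$ marked edges, except with total probability $Ne^{-\Lambda}$.

Condition on item covariates with both properties. Fix $A\in\mathcal A$ such that $\mu\{x:(x,y)\in A\}\ge\theta$ for all $y\in E$. The number of marked edges with $(x_u,y_i)\in A$ is a sum over users of independent variables in $[0,3bN/n]$. Its mean is at least $\theta b|G|/4\ge\theta bN/256$. By (9),

$$P_G(A)\ge\theta\nu(E)/16, \tag{12}$$

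except with probability $e^{-\theta n/3072}=e^{-a\Lambda/3072}$.

A union bound over $E$ and $A$ gives failure probability at most
$$e^{CL^2}\big(e^{-\Lambda/256}+e^{CL-\Lambda}+e^{a(CL^2-\Lambda/3072)}\big).$$
For large $C_0$, the sum of these bounds over $I$ is at most $e^{-L}\le\rho$.

On the remaining event, let $R,z$ be as in the lemma, and let $A,E$ be their separating sets. Every $y\in E$ has $z(y)>\delta$ and so is not good. Hence $\mu\{x:(x,y)\in A\}>\theta$ on $E$. Either $\nu(E)<\tau/(\delta^2\theta)$ or (12) holds. Since $\{z>2\delta\}\subset E$ and $A\subset\{|R-R^\circ|>\delta\}$, the claim follows. ∎

### Proof of Lemma 6

*Bases.* For $0\le l\le r$, let $\theta_l=2^{-l}$. Let $K_l\subset\mathbb R^q$ consist of the standard basis vectors and all vectors $\Gamma(y)/\delta$, where $\delta\in[\sqrt\tau,1]$ is dyadic and $y$ is $(\delta,\theta_l)$-good. Then $K_0\supset\dots\supset K_r$. By continuity and Fatou's lemma the sets of good points are closed, so each $K_l$ is compact.

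Choose a $q\times q$ matrix $W_l$ with rows in $K_l$ and maximal absolute determinant, which is at least 1. Set $W_{r+1}$ equal to the identity, and write $U_l=(W_l^{-1})^\top$. By Cramer's rule,

$$\|U_lw\|_\infty\le1\qquad\text{for all }w\in K_l. \tag{13}$$

In particular, $W_l^{-1}$ and $W_{l'}W_l^{-1}$ have entries in $[-1,1]$ for $l'\ge l$. Hence

$$\|W_{l'}v\|_\infty\le q\|W_lv\|_\infty\qquad(l'\ge l,\ v\in\mathbb R^q). \tag{14}$$

Form $V_l$ from $W_l$ by replacing each row $\Gamma(y)/\delta$ by $g(y)/\delta$, and each standard basis row by zero. Put $z_l=W_l^{-1}V_lf$, so that $z_{r+1}=0$. By the definition of good points,

$$\|W_l(z_l(x)-F(x))\|_\infty\le2 \tag{15}$$

outside a set of μ-measure at most $q\theta_l$. For $l=r+1$ it holds everywhere. Let $X_l$ be the set where (15) fails for some index at least $l$. Then $\mu(X_l)\le2q\theta_l$.

*The head.* Take $A_l=W_{l+1}^{-1}$ and $A_l'=W_{l+1}W_l^{-1}V_l-V_{l+1}$. Their entries are bounded by $1$ and $(q+1)/\sqrt\tau$, so they define a head, and
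$$\phi\circ f=\sum_{t=0}^rW_{t+1}^{-1}\big[W_{t+1}(z_t-z_{t+1})\big]_{4q}.$$

Let $x\notin X_l$. For $t\ge l$, (14) and (15) give $\|W_{t+1}(z_t-z_{t+1})\|_\infty\le2q+2\le4q$. These terms are not clipped, and they sum to $z_l(x)$. By (14), each term with $t<l$ has norm at most $4q^2$ after multiplication by $W_l$. Therefore

$$\|W_l(\phi(f(x))-F(x))\|_\infty\le2+4q^2r\qquad(x\notin X_l). \tag{16}$$

*Integration.* Put $\Xi=\langle F-\phi\circ f,\Gamma\rangle$ and $B'=8q^3(r+1)$. Then $|\Xi|\le B'$ everywhere. Fix a dyadic $\delta\in[\sqrt\tau,1]$, and define $l_\delta$ by $\theta_{l_\delta}=\tau/\delta^2$. For $l\le l_\delta$, let $Y_l=\{y:\|U_l\Gamma(y)\|_\infty>2\delta\}$. By (13), the hypothesis of the lemma applies to $U_l$, so $\nu(Y_l)\le\kappa/(\delta^2\theta_l)$.

Since $\Xi=\langle W_l(F-\phi\circ f),U_l\Gamma\rangle$, (16) shows that $|\Xi(x,y)|\le B'\delta$ whenever $x\notin X_l$ and $y\notin Y_l$. Considering the least $l\le l_\delta$ with $x\notin X_l$, if there is one, we obtain
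$$\{|\Xi|>B'\delta\}\subset\{y\in Y_0\}\ \cup\ \bigcup_{l=1}^{l_\delta}(X_{l-1}\times Y_l)\ \cup\ \{x\in X_{l_\delta}\}.$$
Each set on the right has $\mu\times\nu$-measure at most $4q\kappa/\delta^2$. Their union thus has measure at most $CL\kappa/\delta^2$. Finally,
$$\Xi^2\le B'^2\Big(2\tau+4\sum_\delta\delta^21\{|\Xi|>B'\delta\}\Big),$$
where the sum has at most $r+1$ terms. Integration gives $\|\Xi\|^2\le CL^4\kappa$. ∎

### Proof of Theorem 3

The lower bound is in Lemma 2. For the upper bound we may assume $\tau\le1$.

*One round.* Put $\eta=L^8\rho+L^6\|R^\circ-R^*\|^2$. We prove two claims for $j=1$; their mirror images hold for $j=2$.

**(a)** $\mathbb E\min_{\phi\in\Phi}\|\langle\phi\circ\hat f,g^\circ\rangle-R^\circ\|^2\le C\eta$.

**(b)** If also $\log|\mathcal G|\le CL^2$, then $\mathbb E\|\hat R-R^\circ\|^2\le C\eta$.

Let $\kappa=\tau+256Q(R^\circ)$. Lemma 4 gives $L^4\,\mathbb E\kappa\le C\eta$.

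For (a), apply Lemma 5 to the functions $y\mapsto\|Ug^\circ(y)\|_\infty$ with $U\in[-1,1]^{p\times p}$. Their entropy at scale $\sqrt\tau/2$ is at most $CL$. On the event of Lemma 5, Lemma 4 shows that the hypothesis of Lemma 6 holds with this κ and $(F,\Gamma,f,g)=(f^\circ,g^\circ,\hat f,\hat g)$. Rounding the entries of the resulting head toward zero gives a member of Φ, and changes its values on $[-1,1]^p$ by at most $CL\tau$. The minimum in (a) is thus at most $CL^4\kappa$. On the complementary event, of probability at most ρ, the zero head gives a value at most $p^2$. This proves (a).

For (b), apply Lemma 5 to the functions $y\mapsto\|U(g^\circ(y),g(y))\|_\infty$ with $g\in\mathcal G$ and $U\in[-1,1]^{2p\times2p}$. Their entropy at scale $\sqrt\tau/2$ is at most $CL^2$. Now use Lemma 6 with $F=(f^\circ,-\hat f)$, $\Gamma=(g^\circ,\hat g)$ and $f=g=0$. Since $\phi(0)=0$, its conclusion is $\|\hat R-R^\circ\|^2\le CL^4\kappa$. The complementary event contributes at most $4p^2\rho$. This proves (b).

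*The first round.* Condition (6) holds by Theorem 1, because $d_1\ge d_2$. Let $R^\circ=\langle f^\circ,g^\circ\rangle$ be the approximant from that theorem, so that $\|R^\circ-R^*\|^2\le4p^2\rho$. By (a), there is $\phi^\circ\in\Phi$, depending on the data only through the first round, such that $R_1=\langle\phi^\circ\circ\tilde f,g^\circ\rangle$ satisfies
$$\mathbb E\|R_1-R^*\|^2\le CL^8\rho.$$

*The second round.* By Lemma 3 the two rounds involve disjoint sets of users and items, so their data are independent. Condition on the first round. The rescaled ratings follow (2) with regression function $R^*/B$, and $R_1/B$ is a fixed member of the class being fitted. The user class has log-cardinality at most $CL^2$, so (6) holds with $j=2$ and the mirror image of (b) applies. Multiplying by $B^2\le CL^2$ and taking expectations,
$$\mathbb E\|\hat R_\Omega-R_1\|^2\le C\big(B^2L^8\rho+L^6\,\mathbb E\|R_1-R^*\|^2\big)\le CL^{14}\rho.$$
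The triangle inequality gives the risk bound.

The head adds bounded depth and at most $CL$ parameters. By Theorem 1 and (4), the total number of nonzero parameters is at most $C\rho^{-d/(2\beta)}\le C|\Omega|^{d/(2\beta+d)}$. ∎
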